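# Learning in the Presence of Arbitrary Uninformative Outliers: Gaussian Outliers Are Asymptotically the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning from $\alpha N$ examples in dimension $N\to\infty$ when any fixed, known fraction of them are outliers. The informative examples follow a known, mildly regular law which is symmetric under a joint sign change of input and label, and Gaussian outside a fixed number of uniformly random teacher directions. The outliers carry random labels. Their inputs are arbitrary, but independent of the teacher and of the informative examples. We prove that, given an arbitrarily small fraction of extra examples, a single learner attains against all such outliers the Bayes optimal generalization error for Gaussian outliers. The learner is not computationally efficient. For the two-cluster model of Dietrich and Opper, we obtain the worst-case estimation error explicitly for all but countably many $\alpha$. It has a first order transition when the clusters are well separated and the outliers are sufficiently numerous.

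## 1 Introduction

Statistical mechanics yields exact learning curves for models in which the distribution of every example is specified [1]. Many of these curves have since been derived rigorously [2, 3]. For outliers such a specification is hard to justify, since they are the data about which one knows least.

Dietrich and Opper [4] considered two labelled Gaussian clusters, mixed with a "garbage" class whose labels are coin flips. They took the garbage to be Gaussian as well, and their replica calculation predicted a first order transition when outliers dominate. They remarked that such transitions are absent from the exact bounds of statistics, and proposed to establish them for more general mixture models.

In this paper we drop the distributional assumption on the garbage and keep only what makes it uninformative. Its labels are random, and its inputs are chosen without knowledge of the teacher or of the informative examples. The inputs may be dependent, heavy tailed, repeated, or arranged in decoy clusters.

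We treat sign-symmetric problems with finitely many random teacher directions in a Gaussian background. We show that, for a learner who knows the law and the fraction of the informative examples and has unlimited computing time, *Gaussian garbage is asymptotically the worst garbage*. Wherever the Bayes learning curve of the Gaussian model exists and is continuous, it is therefore also the exact worst-case curve, and the two curves jump at the same places. For a teacher network with Gaussian inputs, arbitrary garbage costs no more than random label noise.

Earlier exact calculations with outliers assume a specified contamination law [4, 5, 6]. Work on arbitrary contamination typically gives error rates up to constants, as in Huber's model [7], for oblivious corruptions of the responses [8], and for a majority of outliers [9]. Closest in aim are the results of Ivkov and Schramm [10]. They make message passing robust against an adaptive adversary who corrupts a small part of a matrix, at the price of an error depending on the size of that part. Our adversary is oblivious, but may supply most of the data, and no error remains. This is not automatic: in community detection, even a seemingly helpful adversary moves the threshold [11].

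Section two defines the problem. Section three shows that the posterior of the Gaussian model is insensitive to subexponential reweighting. Section four constructs the learner, whose main step converts arbitrary outliers into typical Gaussian ones plus a perturbation of essentially finite rank. Section five contains the theorems and a discussion. The longer proofs are in the appendices.

## 2 The Learning Problem

We write $\phi$ for the standard Gaussian measure in any dimension, and $|\cdot|$, $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and scalar product. "Whp" means with probability tending to one as $N\to\infty$.

Fix $k\ge1$, $\rho\in(0,1)$ and $\ell:\mathbb R^k\to[0,\infty)$ with $\int\ell\,d\phi=1$. The teacher $b$ is drawn from the uniform measure $\pi$ on
$$\mathcal S=\{u\in\mathbb R^{N\times k}:u^Tu=I\}.$$
There are $\lfloor\alpha N\rfloor$ examples $(\xi^\mu,S^\mu)\in\mathbb R^N\times\{\pm1\}$. The labels $S^\mu$ are independent and fair. We put $x^\mu=S^\mu\xi^\mu$ and collect these vectors as the rows of a matrix $X$. Independent Bernoulli($\rho$) variables $V^\mu$ decide which of two processes generates an example.

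For an *informative* example ($V^\mu=1$), the vector $x^\mu$ is drawn, independently of the label, from $\ell(b^Tx)\phi(dx)$. Equivalently,
$$x^\mu=z^\mu+b\,(t^\mu-b^Tz^\mu),\qquad z^\mu\sim\phi,\quad t^\mu\sim\ell\,\phi. \tag{1}$$
For $k=1$, distributions of this form were studied in [12].

The *outliers* form the set $O=\{\mu:V^\mu=0\}$. Their inputs are the rows of an arbitrary matrix $\Xi$, which may depend on $O$ and on nothing else. Randomized choices of $\Xi$ are covered by averaging. The *Gaussian model* is the case $\Xi\sim\phi$.

Let $f=\ln(1-\rho+\rho\ell)$. We assume one of the following conditions.

- **(A)** $f$ is Lipschitz, with constant $L$.
- **(B)** $\ell$ is bounded.

In both cases $\chi=\int\ell^2d\phi$ is finite.

After rescaling the inputs, the model of [4] is
$$k=1,\qquad \ell(t)=e^{\sqrt\gamma\,t-\gamma/2},\qquad \rho=1/(1+e^\eta). \tag{2}$$
It satisfies (A), as does any finite mixture of such clusters. Condition (B) covers every teacher with Gaussian inputs whose output law obeys $P(S\mid b^T\xi)=P(-S\mid -b^T\xi)$, for then $\ell(t)=2P(+1\mid t)$. Perceptrons and committee machines are examples. For them, Gaussian outliers amount to flipping each label with probability $(1-\rho)/2$.

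A learner knows $\ell$ and $\rho$, but not $O$ or the way $\Xi$ was chosen, and may use randomness. It returns a classifier $\psi:\mathbb R^N\to[-1,1]$, which answers $+1$ with probability $(1+\psi(\xi))/2$. The generalization error on a new informative example is
$$\mathcal E(\psi)=\frac12-\frac12\int\psi(x)\lambda(b^Tx)\,\phi(dx),\qquad \lambda(t)=\frac{\ell(t)-\ell(-t)}2 .$$
We compare the worst-case error
$$\mathcal E_N(\alpha)=\inf_{\text{learner}}\ \sup_{\Xi}\ \mathbb E\,\mathcal E(\psi)$$
with the Bayes error of the Gaussian model,
$$\mathcal E_N^G(\alpha)=\frac12-\frac12\,\mathbb E\,\big\|\mathbb E[\lambda(b^T\cdot)\mid X]\big\|_{L^1(\phi)} . \tag{3}$$
Here $X$ is sufficient because, in the Gaussian model, the labels are independent of $(X,b)$.

For the model (2) we also use the squared error $|J-b|^2$ of an estimate $J$, as in [4]. Its worst-case and Gaussian Bayes values are called $\Delta_N(\alpha)$ and $\Delta_N^G(\alpha)$. Clearly $\mathcal E_N\ge\mathcal E_N^G$ and $\Delta_N\ge\Delta_N^G$.

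## 3 Analysis by Statistical Mechanics

In this section and the next we assume (A) and put $n=\lfloor\alpha N\rfloor$. We supplement the data by a weak *hint*
$$y=\sqrt N\,bM+G,$$
where $M$ is a small $k\times k$ matrix and $G\sim\phi$ is independent of everything else. The learner will have to guess it. In the Gaussian model, the posterior of $b$ given $(X,y)$ is the Gibbs measure
$$P_H(du)\propto e^{H(u)}\pi(du),\qquad H(u)=\sum_{\mu\le n}f(u^Tx^\mu)+\sqrt N\,\langle y,uM\rangle . \tag{4}$$
We use (4) to define $H$ and $P_H$ for any data. It is well known that weak hints make overlaps concentrate [13]. We need this on an exponential scale.

**Lemma 1.** *Let $\epsilon>0$. Every sequence $N\to\infty$ has a subsequence for which there are $k\times k$ matrices $M,Q$ with $|M|^2\le\epsilon$, a nondecreasing function $\omega$ with $\omega(0+)=0$, and numbers $\epsilon_N\to0$, such that the following holds whp in the Gaussian model. For all $\delta>0$ and all probability measures $\nu,\nu'\le e^{\delta N}P_H$,*
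$$\iint|u^Tu'-Q|\,\nu(du)\nu'(du')+\int|b^Tu-Q|\,\nu(du)\le\omega(\delta)+\epsilon_N. \tag{5}$$

*Proof.* The density of $(X,y)$ with respect to $\phi$ is $Z_M=e^{-N|M|^2/2}\int e^Hd\pi$. Let $F_N(M)=N^{-1}\mathbb E_M\ln Z_M$, where $\mathbb E_M$ refers to a hint generated with $M$.

The part of $H/N$ that depends on $M$ is $\langle bM,uM\rangle+N^{-1/2}\langle G,uM\rangle$. So the $F_N$ are Lipschitz on bounded sets, uniformly in $N$. Along a subsequence, $F_N-F_N(0)$ converges to a locally Lipschitz function $F$. By Rademacher's theorem, $F$ is differentiable at some invertible $M$ with $|M|^2\le\epsilon$.

For $h\in\mathbb R^{k\times k}$ put
$$M'=M+h(M^T)^{-1},\qquad \Theta(h)=\ln\int e^{N\langle h,b^Tu\rangle}P_H(du).$$
Generating the hint with $M'$, while keeping $M$ in (4), adds $N\langle h,b^Tu\rangle$ to $H$. Since relative entropy is nonnegative,
$$\mathbb E_M\ln Z_M+\mathbb E_M\Theta(h)=\mathbb E_{M'}\ln Z_M\le\mathbb E_{M'}\ln Z_{M'} .$$
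Hence $\limsup N^{-1}\mathbb E\Theta(h)\le\langle h,Q\rangle+o(|h|)$, where $Q$ is the gradient of $h\mapsto F(M')$ at zero.

By rotation invariance we may fix $b$. In the Gaussian model all rows have the form (1), with subgaussian $t^\mu\sim e^f\phi$. The function $\Theta(h)$ is $O(\sqrt N)$-Lipschitz in $(z,G)$ and $2L$-Lipschitz in each $t^\mu$. Gaussian concentration in $(z,G)$ and the martingale inequality for subgaussian increments in $t$ give
$$\mathbb P(\Theta>\mathbb E\Theta+aN)\le2e^{-ca^2N}.$$

Now take for $h$ small positive and negative multiples of the matrix units, and apply Markov's inequality under $P_H$. For every integer $j\ge1$ we obtain $\delta_j>0$ such that, for large $N$,
$$\mathbb E\,P_H\{|b^Tu-Q|>1/j\}\le e^{-4\delta_jN}.$$
By Bayes' rule (the Nishimori identity), the same bound holds for $\mathbb E\,P_H^{\otimes2}\{|u^Tu'-Q|>1/j\}$. So whp both Gibbs probabilities are at most $e^{-3\delta_jN}$, and then the left side of (5) is at most $3/j$ for $\delta\le\delta_j$.

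This holds whp for all $j\le j_N$ at once, if $j_N\to\infty$ slowly enough. Take $\delta_j\downarrow0$, $\omega=3/j$ on $(\delta_{j+1},\delta_j]$, $\omega=\infty$ above $\delta_1$, and $\epsilon_N=3/j_N$. ∎

From now on $N$ runs through this subsequence. We call $(H,b)$ *rigid* if it has the property in Lemma 1.

Let $(H,b)$ be rigid and let $m$ be the mean of $P_H$. If $\nu\le e^{\delta N}P_H$ has mean $\bar\nu$, expanding the square and using (5) gives
$$|\bar\nu-m|^2\le4\sqrt k\,(\omega(\delta)+\epsilon_N). \tag{6}$$
Apply this to $P_H$ conditioned on a half-space of mass at least $1/N$. We find a deterministic $\epsilon_N'\to0$ with
$$P_H\{|\langle a,u-m\rangle|>\epsilon_N'\}\le2/N\qquad\text{for all }|a|\le1. \tag{7}$$

Next we single out the outlier matrices which behave like Gaussian ones. Let $\epsilon_N''\to0$ be a positive bound on the failure probability in Lemma 1. Let $\mathcal G_p$ be the set of $p\times N$ matrices $W$ such that

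- $\|W\|_{\rm op}\le(2+\sqrt\alpha)\sqrt N$, and
- with outlier inputs $W$ and $n-p$ informative examples, $(H,b)$ is rigid with probability at least $1-\sqrt{\epsilon_N''}$.

This set is invariant under permutations and sign changes of the rows. By Markov's inequality and the usual bound on the norm of a Gaussian matrix, Gaussian outliers lie in $\mathcal G_{|O|}$ whp. Call $p\in\{1,\dots,n\}$ *typical* if $\phi(\mathcal G_p)\ge1/2$. Then $|O|$ is typical whp.

## 4 The Selection Algorithm

Call $(u_1,\dots,u_r)\in\mathcal S^r$ a *$\theta$-replica tuple* if
$$|u_i^Tu_j-Q|\le\theta\quad(i\ne j),\qquad |b^Tu_i-Q|\le\theta .$$
In the Gaussian model, $r$ posterior samples form such a tuple whp. Our learner produces a list containing such a tuple whatever the outliers are, and then chooses from the list with a few further examples. This division of the task is familiar from [9].

### 4.1 Rejection of examples

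As in the filters of robust statistics [14], we remove examples which look jointly non-Gaussian. The difficulty is that the surviving outliers must remain independent of the teacher.

Appendix A constructs a function $T$ which measures how surprising a set of rows would be under $\phi$. One *run* draws a set $R\subset\{1,\dots,n\}$ with probability proportional to
$$w(R)=\kappa^{|R|}\,T(X_R)^\beta, \tag{8}$$
where $\kappa,\beta$ are small constants and $X_R$ consists of the rows in $R$. It then replaces these rows by fresh Gaussian vectors. The function $T$ is modelled on the universal tests of algorithmic randomness [15], and (8) on the exponential mechanism [16].

**Lemma 2.** *There are constants $\kappa,\beta,K$ and a function $T$ with the following properties, uniformly over all $(O,\Xi)$ with $|O|$ typical. In a sequence of independent runs, consider the first one with $R\subset O$.*

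1. *Whp it is among the first $\lceil e^{2\epsilon n}\rceil$ runs.*
2. *Its outlier rows are $S^\mu\tilde\xi^\mu$, where $\tilde\Xi$ is independent of the teacher, the informative examples and the labels.*
3. *Whp $\operatorname{dist}(\tilde\Xi,\mathcal G_{|O|})<K\sqrt n$ in Frobenius norm.*

### 4.2 Removal of decoy directions

A perturbation of norm $K\sqrt n$ can still change $H$ by an amount of order $N$, and so create spurious states which dominate $P_H$. However, it has only a bounded number of large singular values. Appendix B shows how to penalize the corresponding directions without penalizing the true state.

**Lemma 3.** *For any $K,\theta>0$ and $r\ge1$ there is a probability kernel $H\mapsto\mathcal K_H$ on $\mathcal S^r$ such that whp*
$$\mathcal K_H\{\theta\text{-replica tuples}\}\ge e^{-\epsilon N},$$
*uniformly over all $(O,\Xi)$ with $\operatorname{dist}(\Xi,\mathcal G_{|O|})<K\sqrt n$.*

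Together the two lemmas give the list.

**Proposition 4.** *Along the subsequence of Lemma 1, and for any $\theta,r$, a learner who sees only $X$ can produce at most $e^{(2\alpha+5)\epsilon N}$ tuples which include a $\theta$-replica tuple whp, uniformly in $\Xi$.*

*Proof.* Perform $\lceil e^{2\epsilon n}\rceil$ runs, and draw $\lceil e^{2\epsilon N}\rceil$ guesses for $y$ from $\phi$. For each pair of a run and a guess, form $H$ and draw $\lceil e^{2\epsilon N}\rceil$ tuples from $\mathcal K_H$.

Given $b$, a true hint has density $\varrho(y)=\exp(\sqrt N\langle y,bM\rangle-N|M|^2/2)$ with respect to $\phi$. It satisfies $\varrho(y)\le e^{\epsilon N}$ whp. For the analysis only, mark each guess with probability $e^{-\epsilon N}\varrho\,\mathbf 1\{\varrho\le e^{\epsilon N}\}$. Whp some guess is marked. Given the teacher, the examples and the runs, the first marked guess is within $o(1)$ of a true hint in total variation.

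Pair this guess with the run of Lemma 2, condition on $O$ and $\tilde\Xi$, and apply Lemma 3. ∎

### 4.3 Validation

Suppose we have a list of odd classifiers and $n'$ unused examples, with $n'$ of order $N$. We select the classifier which maximizes $\sum_\mu\psi(x^\mu)$ over these examples.

Condition on $O$, $\Xi$, $b$ and the list. The terms of the sum are then independent, and each outlier contributes mean zero because its label is fair. So the sum has mean $n_1(1-2\mathcal E(\psi))$, where $n_1$ counts the informative examples. Whp $n_1\ge\rho n'/2$. By Hoeffding's inequality, the selected classifier has error within $\theta_0$ of the best one on the list, except with probability at most
$$o(1)+2\,(\text{list size})\,e^{-\rho^2\theta_0^2n'/8}. \tag{9}$$

## 5 Results and Discussion

### 5.1 General teachers

**Theorem 1.** *In the model of section two, let $k\ge1$ and $\rho\in(0,1)$ be arbitrary, and let $\ell$ satisfy (A) or (B). Then for all $0<\alpha<\alpha'$,*
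$$\limsup_{N\to\infty}\big[\mathcal E_N(\alpha')-\mathcal E_N^G(\alpha)\big]\le0 .$$
*In particular, if $\mathcal E^G_N$ converges to a nonincreasing function $\mathcal E^G$ on a dense set of $\alpha$, then $\mathcal E_N(\alpha)\to\mathcal E^G(\alpha)$ at every continuity point of $\mathcal E^G$.*

*Proof.* The second statement follows from the first, since $\mathcal E_N\ge\mathcal E^G_N$ and $\mathcal E^G_N$ is nonincreasing. Appendix C reduces case (B) to case (A), so assume (A).

Fix $\theta_0>0$ and choose $\epsilon$ with
$$(2\alpha+5)\epsilon<\rho^2\theta_0^2(\alpha'-\alpha)/8 .$$
Starting from any sequence $N\to\infty$, pass to the subsequence of Lemma 1. To a tuple $\mathbf u$ we assign the odd classifier
$$\psi_{\mathbf u}=\operatorname{clip}_{[-1,1]}(\hat\lambda/\theta_0),\qquad \hat\lambda(x)=\frac1r\sum_{i=1}^r\lambda(u_i^Tx).$$

First let $\mathbf u$ consist of posterior samples in the Gaussian model, and put $\bar\lambda(x)=\int\lambda(u^Tx)P_H(du)$. Pointwise,
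$$\psi_{\mathbf u}\bar\lambda\ge|\bar\lambda|-\theta_0-2|\hat\lambda-\bar\lambda|,$$
and $\mathbb E\|\hat\lambda-\bar\lambda\|_1\le\sqrt{\chi/r}$. Given $(X,y)$, the teacher is independent of $\mathbf u$, and the hint can only lower the Bayes error. Hence $\mathbb E\,\mathcal E(\psi_{\mathbf u})\le\mathcal E_N^G(\alpha)+\theta_0$ if $r$ is large.

The error $\mathcal E(\psi_{\mathbf u})$ is a function of the Gram matrix of $(b,u_1,\dots,u_r)$ alone. This function does not depend on $N$. It is continuous, as one sees by approximating $\lambda$ in $L^2(\phi)$ by bounded continuous functions, and its domain is compact. So for small $\theta$ the errors of any two $\theta$-replica tuples differ by at most $\theta_0$. Since the posterior samples form such a tuple whp, *every* $\theta$-replica tuple has error at most $\mathcal E_N^G(\alpha)+2\theta_0+o(1)$.

Now let $\Xi$ be arbitrary. Apply Proposition 4 to the first $\lfloor\alpha N\rfloor$ examples and validate on the rest. By (9) and the choice of $\epsilon$,
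$$\mathcal E_N(\alpha')\le\mathcal E_N^G(\alpha)+3\theta_0+o(1)$$
along the subsequence. The initial sequence and $\theta_0$ were arbitrary. ∎

The proof uses no formula for the Gaussian model. Any Bayes learning curve established there, for example those for noisy perceptrons in [3], is covered as soon as it fits the setting of section two.

### 5.2 Two Gaussian clusters

For the model (2) the answer is explicit. Let $\Psi(s)$ be the relative entropy of $(1-\rho)\mathcal N(0,1)+\rho\,\mathcal N(\sqrt s,1)$ with respect to $\mathcal N(0,1)$, and put
$$\mathcal F_\alpha(q)=\alpha\Psi(\gamma q)+\tfrac12\big(q+\ln(1-q)\big),\qquad0\le q<1. \tag{10}$$

**Theorem 2.** *Consider the model (2), with any $\gamma>0$, any $\rho\in(0,1)$, and outliers as in section two. For all but countably many $\alpha$, the function $\mathcal F_\alpha$ has a unique maximizer $q^*(\alpha)$. Whenever it does,*
$$\lim_{N\to\infty}\Delta_N(\alpha)=\lim_{N\to\infty}\Delta_N^G(\alpha)=1-q^*(\alpha).$$
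*If $\gamma>4$ and $\rho$ is sufficiently small, this worst-case learning curve has a jump.*

*Proof.* Appendix D proves the statements about $q^*$ and $\Delta^G_N$, including the continuity of $q^*$ where it is unique. It remains to bound $\Delta_N$ from above.

Take $\alpha_0<\alpha$ with a unique maximizer $q_0>0$. Given $\theta_0>0$, apply Proposition 4 to $\lfloor\alpha_0N\rfloor$ examples, with $\epsilon$ small enough for validation on the rest. In the Gaussian model,
$$Q=\lim\mathbb E\,\big|\mathbb E[b\mid X,y]\big|^2\ge\lim\mathbb E\,\big|\mathbb E[b\mid X]\big|^2=q_0 .$$
The average $\bar u$ of a $\theta$-replica tuple satisfies $b^T\bar u\ge Q-\theta$ and $|\bar u|^2\le Q+\theta+1/r$. For small $\theta$ and large $r$, its direction $v$ therefore has $b^Tv\ge\sqrt{q_0}-\theta_0$.

Validate the classifiers $\operatorname{sign}(v^Tx)$ obtained in this way from the list. Their errors are $\mathbb P(\mathcal N(0,1)>\sqrt\gamma\,b^Tv)$, a decreasing function of $b^Tv\in[-1,1]$ with slope bounded away from zero. So whp the selected direction $\hat v$ has $b^T\hat v\ge\sqrt{q_0}-O(\theta_0)$. The estimate $J=\sqrt{q_0}\,\hat v$ has mean squared error at most $1-q_0+O(\theta_0)+o(1)$.

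As before, every sequence has a subsequence on which this holds. Let $\theta_0\to0$ and $\alpha_0\uparrow\alpha$. ∎

The value $\gamma=10$ used in [4] lies in the range $\gamma>4$. That paper analysed two particular maximum a posteriori estimators, whereas Theorem 2 concerns the best possible learner. First order transitions of Bayes errors are familiar in Gaussian models with sparse structure [17]. Here the jump occurs in an error which is minimax over all uninformative outliers.

Neither assumption on the outliers can simply be dropped. If their labels need not be random, take $\rho=1/2$ and generate them from a second, independent teacher. The two teachers are then exchangeable, and the mean squared error is at least $1/2$ for every $\alpha$.

If their inputs may depend on the teacher, write $b=\sqrt{1-s}\,c+\sqrt s\,b'$ with a random orthonormal pair $(c,b')$. Draw the inputs from two equally likely unit Gaussians centred at $\pm\sqrt{\gamma(1-s)}\,c$. Reveal $c$, and reveal which outliers have $x^\mu$ in the negative cluster. What remains is a Gaussian model for $b'$, with $(\alpha,\rho,\gamma)$ replaced by $(\alpha(1+\rho)/2,\ 2\rho/(1+\rho),\ s\gamma)$. By (15) below, $\alpha\gamma$ times the resulting lower bound on the error tends to $(1+\rho)/(2\rho^2)$ as $\alpha\to\infty$ and then $s\to0$. In Theorem 2 the corresponding limit is $1/(2\Psi'(\gamma))$. For large $\gamma$ this is close to $1/\rho$, which is strictly smaller.

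Our learner is far from efficient. It remains open whether a polynomial-time learner can reach, against all uninformative outliers, the error that message passing reaches in the Gaussian model.

## Appendix A. Rejection of examples

We prove Lemma 2. Choose $\beta,\kappa\in(0,1)$ with $(4\chi)^\beta(1+\kappa)\le e^\epsilon$, and then $K$ with $\beta K^2/2>\ln(4/\kappa)$. Put $\Lambda=e^{K^2n/2}$.

**The test.** We consider nonnegative functions of matrices with $N$ columns and $j$ rows, $0\le j\le n$. Let $T^0=1$ on the empty matrix. For typical $j$ let
$$T^0(W)=\Lambda\,\mathbf 1\{\operatorname{dist}(W,\mathcal G_j)\ge K\sqrt n\},$$
and let $T^0=0$ for the remaining $j$. With $Z_l$ denoting $l$ additional Gaussian rows, consider the equation
$$T(W)=\frac13\Big[T^0(W)+\frac1{n+1}\sum_{l=0}^{n-j}\mathbb E\,T(W,Z_l)+2^{-j}\sum_{R\subset\{1,\dots,j\}}T(W_R)\,T(W_{R^c})\Big].$$
Iterating the right side from $T=0$ gives an increasing sequence. We claim that all iterates satisfy
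$$\mathbb E\,T(W,Z_l)\le\Lambda^j\qquad\text{for all $W$ with $j$ rows and }0\le l\le n-j .$$
The function $T^0$ has this property: for $j=0$ by the Gaussian isoperimetric inequality, and for $j\ge1$ because $T^0\le\Lambda$. The second term in the bracket inherits it from $T$. So does the third, because its two factors involve disjoint rows.

The iterates therefore converge to a finite solution $T$, invariant under permutations and sign changes of rows. It obeys
$$T\ge\tfrac13T^0,\qquad \mathbb E\,T(W,Z_l)\le3(n+1)T(W),\qquad T(W)\ge\tfrac13\,2^{-n}\,T(W_R)T(W_{R^c}). \tag{11}$$
In particular $w(\emptyset)>0$, so (8) defines a distribution, and a run with $R\subset O$ eventually occurs.

**Part 1.** Suppose first that the informative rows were standard Gaussian. By the second inequality in (11), Markov's inequality and a union bound, the event
$$T(X_R)>(4\chi)^n\,T(X_{R\cap O})\quad\text{for some }R$$
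would have probability at most $3(n+1)(2\chi)^{-n}$. Given $b$, the true law of these rows has a density with second moment at most $\chi^n$. By Cauchy–Schwarz, the true probability is at most $(3(n+1)2^{-n})^{1/2}$.

Outside this event,
$$\sum_Rw(R)\le(4\chi)^{\beta n}(1+\kappa)^n\sum_{R\subset O}w(R)\le e^{\epsilon n}\sum_{R\subset O}w(R).$$
Each run then has $R\subset O$ with probability at least $e^{-\epsilon n}$, which proves part 1.

**Part 2.** Given the teacher and all the data, the first set $R\subset O$ has law proportional to $\kappa^{|R|}T(\Xi_R)^\beta$, by sign invariance. This law depends on $\Xi$ only. A fresh Gaussian row can be written as $S^\mu\tilde\xi^\mu$, with $\tilde\xi^\mu$ Gaussian and independent of the data. This proves part 2.

**Part 3.** For $R\subset O$, let $\varpi(R)$ be the probability that replacing the rows $R$ of $\Xi$ by Gaussian ones gives a matrix at distance at least $K\sqrt n$ from $\mathcal G_{|O|}$. The first two inequalities in (11) give
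$$T(\Xi_{O\setminus R})\ge\frac{\Lambda\,\varpi(R)}{9(n+1)} .$$
If $\varpi(R)\ge1/n$, the third one then gives
$$w(R)\le\kappa^{-n}\big(27n(n+1)2^n/\Lambda\big)^\beta\,w(O).$$
There are at most $2^n$ such sets. By the choice of $K$, their total weight is $o(1)\,w(O)$. So part 3 fails with probability at most $1/n+o(1)$. ∎

## Appendix B. Removal of decoy directions

We prove Lemma 3. The proof combines an energy increment argument, as in [18], with the blowing-up property of product measures [19]. Choose $\tau>0$ with $r^2\omega(4\tau)<\theta/4$, and put
$$K_1=LK\alpha,\qquad d=\lceil kK_1^2/\tau^2\rceil,\qquad j_*=\lceil2K_1^2/\tau^2\rceil .$$

**The kernel.** For $A\in\mathbb R^{d\times N}$ let
$$P_{H,A}(du)\propto e^{H(u)-N|Au|}\,\pi(du),$$
and write $H^-(u)=H(-u)$. We define distributions $\mathcal A^j_H$ and $\mathcal B^j_H$ on $\mathbb R^{d\times N}$ recursively, starting from the point mass $\mathcal A_H^0$ at zero.

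- For $\mathcal B^j_H$, draw $A\sim\mathcal A_H^j$, then $u\sim P_{H,A}$, then $c$ uniformly from the ball of radius $K_1+1$ in $\mathbb R^{d\times k}$. Return $A+cu^T$.
- For $\mathcal A^{j+1}_H$, return the average of independent draws from $\mathcal B_H^j$ and $\mathcal B^j_{H^-}$.

For $\mathcal K_H$, draw $j$ uniformly from $\{0,\dots,j_*\}$, then $A\sim\mathcal A_H^j$, and return $r$ independent samples from $P_{H,A}$.

Each of these kernels uses a bounded number of Gibbs samples. Replacing $H$ by $H'$ therefore changes the probability of any set by a factor of at most
$$e^{C\|H-H'\|_\infty}, \tag{12}$$
with $C$ independent of $N$.

**The perturbation.** To prove the uniform statement, it suffices to take any sequence of admissible pairs $(O,\Xi)$ and prove the conclusion along a subsequence. All $o(\cdot)$ terms below are deterministic.

Choose $W\in\mathcal G_{|O|}$ with $|\Xi-W|\le K\sqrt n$. Let $H^0$ be the Hamiltonian with $W$ in place of $\Xi$ and all other variables unchanged. Let $m$ now denote the mean of $P_{H^0}$.

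Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\Xi-W$, padded with zeros. Let the rows of $\Omega\in\mathbb R^{d\times N}$ be the first $d$ right singular vectors, multiplied by $L\sqrt n\,\sigma_i/N$. Then $|\Omega|\le K_1$. Since $\sigma_{d+1}\le K\sqrt{n/d}$,
$$|H(u)-H^0(u)|\le L\sqrt n\,|(\Xi-W)u|\le N\big(|\Omega u|+\tau\big). \tag{13}$$

The outlier labels are fair, so $(b,X,y)$ and $(-b,-X,-y)$ have the same law. This holds jointly for the versions with $\Xi$ and with $W$. Hence
$$(H,m)\quad\text{and}\quad(H^-,-m)\quad\text{have the same law.} \tag{14}$$

**Blowing up.** Write $b=g(g^Tg)^{-1/2}$ with $g\sim\phi$. Let $\zeta$ consist of the following $O(N)$ independent coordinates: the entries of $g$ and $G$, the pairs $(t^\mu,z^\mu)$ for $\mu\notin O$, and the labels $S^\mu$ for $\mu\in O$. Call $\zeta$ *regular* if $(H^0,b)$ is rigid and
$$|g^Tg/N-I|\le N^{-1/3},\qquad\sum_{i,j}(g_{ij}^4+G_{ij}^4)\le7kN,\qquad|t|+\|z\|_{\rm op}\le C\sqrt N .$$
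Here $t$ and $z$ are the matrices with rows $t^\mu$ and $z^\mu$. For large $C$, the point $\zeta$ is regular whp.

Suppose two regular points differ in at most $N^{2/3}$ coordinates. By the fourth moment bound, $|b-b'|=o(1)$ and $|y-y'|=o(\sqrt N)$. By (1), the rows whose own coordinates agree change by a matrix of operator norm $o(\sqrt N)$, which alters $H$ by $o(N)$. The remaining rows alter $H$ by at most $LN^{1/3}\sqrt k\,(\|X\|_{\rm op}+\|X'\|_{\rm op})=o(N)$. The same estimates apply to $H^0$, so (6) gives $|m-m'|=o(1)$.

By the bounded differences inequality, $\zeta$ lies whp within Hamming distance $N^{2/3}$ of any given set of probability at least $N^{-O(1)}$. We use this in two ways.

First, cover the bounded range of $\Omega m\in\mathbb R^{d\times k}$ by $N^{O(1)}$ balls of radius $1/N$. For one of them, with centre $a$, the regular points with $\Omega m$ in that ball have probability at least $N^{-O(1)}$. Thus $|\Omega m-a|=o(1)$ whp. By (14), also $|\Omega m+a|=o(1)$ whp. Therefore
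$$|\Omega m|=o(1)\quad\text{whp.}$$

Second, say that a kernel *reaches* a set if it gives that set probability at least $e^{-o(N)}$. Consider a set defined by inequalities that are Lipschitz in $(b,m)$. Suppose one of our kernels reaches it for a set of regular $\zeta$ of probability at least $N^{-O(1)}$. Then by (12) it reaches the set whp, once the inequalities involving $b$ or $m$ are relaxed by $o(1)$. We call this *boosting*.

**The induction.** Let $C_j$ be the statement that whp $\mathcal A^j_H$ reaches
$$\{A:\ |A-\Omega|^2\le K_1^2-j\tau^2/2,\ \ |Am|=o(1)\}.$$
The statement $C_0$ is true, and $C_{j_*+1}$ is false along every subsequence. So it suffices to show that $C_j$ implies, along a subsequence, either the lemma or $C_{j+1}$.

Let $\zeta$ be regular with $|\Omega m|=o(1)$, and let $A$ belong to the set in $C_j$. By (7), $|\Omega u|+|Au|=o(1)$ with $P_{H^0}$-probability at least $1/2$. With (13) this gives
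$$\int e^{H(u)-N|Au|}\,\pi(du)\ge e^{-(\tau+o(1))N}\int e^{H^0}d\pi .$$
On the set $U_A=\{u:|(\Omega-A)u|\le\tau\}$, inequality (13) also gives $H(u)-N|Au|\le H^0(u)+2\tau N$. Hence
$$P_{H,A}\le e^{(3\tau+o(1))N}P_{H^0}\quad\text{on }U_A .$$

Call $A$ *final* if $P_{H,A}(U_A)\ge1/2$. Either the final or the non-final matrices carry at least half of the mass in $C_j$. Along a subsequence, one and the same alternative occurs for a set of such $\zeta$ of probability at least $1/3$.

*Final matrices.* Conditioned on $U_A$, the measure $P_{H,A}$ is at most $e^{4\tau N}P_{H^0}$. All $r$ samples fall in $U_A$ with probability at least $2^{-r}$. Given this, (5), Markov's inequality and the choice of $\tau$ show that they form a $(\theta/2)$-replica tuple with probability at least $1/2$. By boosting, $\mathcal K_H$ reaches the $\theta$-replica tuples whp. This is the lemma.

*Non-final matrices.* With probability at least $1/2$ we draw $u\notin U_A$. Since $|(\Omega-A)u|\le K_1$, with probability at least $N^{-O(1)}$ we then draw $c$ within $1/N$ of $(\Omega-A)u$. As $u^Tu=I$, the matrix $A'=A+cu^T$ satisfies
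$$|A'-\Omega|^2=|A-\Omega|^2-|(\Omega-A)u|^2+|c-(\Omega-A)u|^2\le K_1^2-(j+1)\tau^2/2 .$$
Let $\mathcal D$ be the ball around $\Omega$ defined by this last bound. Thus $\mathcal B_H^j$ reaches $\mathcal D$ with probability at least $1/3$.

For $A'\in\mathcal D$ we have $|A'm|\le2K_1$. Cover this range by $N^{O(1)}$ balls of radius $1/N$. By the pigeonhole principle there is a deterministic centre $a$ such that $\mathcal B_H^j$ reaches $\{A'\in\mathcal D:|A'm-a|\le1/N\}$ for a set of regular $\zeta$ of probability at least $N^{-O(1)}$. Boosting and (14) now show that whp
$$\mathcal B^j_H\ \text{ reaches }\ \{A'\in\mathcal D:|A'm-a|=o(1)\},$$
$$\mathcal B^j_{H^-}\ \text{ reaches }\ \{A''\in\mathcal D:|A''m+a|=o(1)\}.$$
The average of two such matrices lies in $\mathcal D$, and its product with $m$ is $o(1)$. This is $C_{j+1}$. ∎

## Appendix C. Bounded densities

Assume (B). The learner may replace each $x^\mu$ by $\sqrt{1-\sigma^2}\,x^\mu+\sigma z$, with fresh $z\sim\phi$. The outliers remain admissible, and $\ell$ becomes
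$$\ell_\sigma(t)=\mathbb E\,\ell\big(\sqrt{1-\sigma^2}\,t+\sigma z\big).$$
This function has a bounded gradient, so it satisfies (A). The error of any classifier changes by at most $\|\ell-\ell_\sigma\|_1$, which tends to zero with $\sigma$.

Fix $\alpha''\in(\alpha,\alpha')$. By case (A) of Theorem 1, it suffices to show that the smoothed Gaussian model at $\alpha''$ has Bayes error at most $\mathcal E_N^G(\alpha)+o_\sigma(1)$. Here $o_\sigma(1)$ tends to zero as $\sigma\to0$, uniformly in large $N$.

In the Gaussian model, let $X$ be the first $n=\lfloor\alpha N\rfloor$ rows and $X_\sigma$ their smoothed versions. Let $v^1,\dots,v^{n''}$ be the remaining $n''=\lfloor\alpha''N\rfloor-n$ smoothed rows. Put $D=\int fe^fd\phi$, and define $D_\sigma$ likewise. Then $D_\sigma\to D$, because $\ell_\sigma\to\ell$ boundedly in $L^1$.

The mutual information $I(X;b)$ equals $nD$ minus the relative entropy of the law of $X$ with respect to $\phi$. Smoothing decreases this relative entropy. Hence
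$$I(X;v^1,\dots,v^{n''}\mid X_\sigma)\le I(X;b\mid X_\sigma)=I(X;b)-I(X_\sigma;b)\le n(D-D_\sigma).$$
By the chain rule there is $j<n''$ such that, with $Y=(X_\sigma,v^1,\dots,v^j)$,
$$I(X;v^{j+1}\mid Y)\le n(D-D_\sigma)/n''=o_\sigma(1).$$

Given $Y$, the density of $v^{j+1}$ is $1-\rho+\rho\,\mathbb E[\ell_\sigma(b^T\cdot)\mid Y]$, and similarly given $(X,Y)$. By Pinsker's inequality these two densities, and hence their odd parts, are at mean $L^1(\phi)$ distance $o_\sigma(1)$. By (3), the Bayes error based on $Y$ exceeds the one based on $(X,Y)$ by $o_\sigma(1)$. The latter is at most $\mathcal E^G_N(\alpha)+\|\ell-\ell_\sigma\|_1$. ∎

## Appendix D. Free energy and order parameter for two clusters

**The maximizer.** With $\Lambda_s(z)=e^{\sqrt s\,z-s/2}$, the I-MMSE identity [20] gives
$$2\Psi'(s)=\int\frac{\rho^2\Lambda_s^2}{1-\rho+\rho\Lambda_s}\,d\phi\ \in[\rho^2,\rho].$$
This equals $\rho^2$ at $s=0$ and tends to $\rho$ as $s\to\infty$. Every maximizer of (10) therefore lies in $(0,1)$ and solves
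$$\alpha=a(q):=\frac{q}{2\gamma(1-q)\Psi'(\gamma q)} . \tag{15}$$

Since $\Psi$ is strictly increasing, any selection of maximizers is nondecreasing in $\alpha$. So the maximizer is unique outside a countable set. By compactness it is continuous wherever it is unique. By (15) it tends to $0$ as $\alpha\to0$ and to $1$ as $\alpha\to\infty$.

If $q^*$ had no jump, it would take all values in $(0,1)$, and $a$ would be increasing. But as $\rho\to0$,
$$\gamma\rho^2a(q)\to\frac{q\,e^{-\gamma q}}{1-q},$$
whose logarithmic derivative at $q=1/2$ is $4-\gamma$. So for $\gamma>4$ and small $\rho$ the function $a$ is not increasing, and $q^*$ jumps.

**The free energy.** We use Theorem 1 of Miolane [2], in the following form. Let $U\in\mathbb R^N$ and $V\in\mathbb R^n$ be independent, each with i.i.d. nonconstant entries of finite variance. Let $n/N\to\alpha$ and $Z\sim\phi$. Let $\Psi_U(s)$ be the relative entropy of the law of $\sqrt s\,U_1+Z_{11}$ with respect to $\phi$, and define $\Psi_V$ likewise. Then $N^{-1}$ times the relative entropy of the law of $\sqrt{\gamma/N}\,VU^T+Z$ with respect to $\phi$ converges to
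$$\sup\big\{\Psi_U(\gamma\alpha q')+\alpha\Psi_V(\gamma q)-\tfrac12\gamma\alpha qq'\big\},$$
the supremum being over the solutions of $q=2\Psi_U'(\gamma\alpha q')$ and $q'=2\Psi_V'(\gamma q)$.

For $|h|<\rho$ consider the shifted model
$$X=\sqrt\gamma\,(V+h\mathbf 1)\,b^T+Z,$$
which is our Gaussian model when $h=0$. Let $Z_h$ be the density of $X$ with respect to $\phi$.

Replacing $b=U/|U|$ by $U/\sqrt N$, with $U\sim\phi$, changes the signal matrix by $O(1)$ in mean square Frobenius norm. The two laws of $X$ thus have relative entropy $O(1)$. Since $\ln Z_h$ is $O(\sqrt N)$-Lipschitz, their relative entropies with respect to $\phi$ differ by $O(\sqrt N)$. So the theorem applies, with
$$\Psi_U(s)=\tfrac12\big(s-\ln(1+s)\big),\qquad\Psi_{V+h}(s)=\Psi(s)+s\,(h\rho+h^2/2).$$
Eliminating $q'$ leaves a supremum over the stationary points of a function of $q$ whose maximum is interior. We obtain
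$$\frac1N\,\mathbb E_h\ln Z_h\to F(h):=\max_q\big\{\mathcal F_\alpha(q)+\alpha\gamma q\,(h\rho+h^2/2)\big\}.$$
If $q^*$ is unique, then $F'(0)=\alpha\gamma\rho\,q^*$.

**The Bayes error.** The function $\ln Z_0$ is convex in $X$, with gradient $\sqrt\gamma\,\mathbb E_0[Vb^T\mid X]$. Let $(v,u)$ be a posterior sample of $(V,b)$ at $h=0$. Then
$$\mathbb E_h\ln Z_h\ge\mathbb E_h\ln Z_0\ge\mathbb E_0\ln Z_0+h\gamma\,\mathbb E_0\big[(\mathbf 1^Tv)(b^Tu)\big].$$
The vector $v$ has the law of $V$, so $\mathbf 1^Tv=\rho n+O(\sqrt n)$ in $L^2$. Also $\mathbb E_0[b^Tu]=1-\Delta_N^G(\alpha)$. Therefore
$$h\,\alpha\gamma\rho\,\big(1-\Delta_N^G(\alpha)\big)\le F(h)-F(0)+o(1).$$
Letting $N\to\infty$, and then $h\to0$ from both sides, gives $\Delta_N^G(\alpha)\to1-q^*(\alpha)$. ∎
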